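\documentclass[10pt,conference]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Short Proofs of the R\'enyi Improvements\\ of McDiarmid's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the concentration theorem of Esposito, Vandenbroucque and Gastpar, which corrects the sub-Gaussian bound for a sum of independent bounded random variables by a term involving R\'enyi divergence. After one cancellation, the theorem is a sum of $n$ instances of the arithmetic--geometric mean inequality. No transport inequality on the product space and no calculus are required, and the constants are unchanged. We also reprove the strict improvement over the KL bound for Bernoulli sums, replacing Danskin's theorem by an explicit estimate with two cases. The binary inequality behind this estimate yields the distribution-dependent form of Gilardoni's inequality as well.
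\end{abstract}

\section{Introduction}\noindent
Let $f$ be a function of independent random variables, each of which has a bounded effect on its value. McDiarmid's inequality gives a Gaussian tail bound for $f$ that holds whatever the laws of these variables~\cite{mcdiarmid}. Marton's method derives it from a transport inequality for KL divergence~\cite{marton,blm}. When the variables are biased bits, a better constant is available through the work of Hoeffding~\cite{hoeffding}, Kearns and Saul~\cite{kearns-saul}, and Ordentlich and Weinberger~\cite{ow}.

Esposito, Vandenbroucque and Gastpar~\cite{evg} went further by using R\'enyi divergence of order $0<\alpha<1$. They showed that Marton's inequality has no analogue at these orders, but that sums still obey a sub-Gaussian bound from which a nonnegative correction can be subtracted. This is their main concentration result~\cite[Theorem 2]{evg}, and theirs is the only proof we know of. It first establishes a transport inequality between product measures. It then expresses the mean and two divergences of an exponential tilt through the logarithmic moment-generating function and its derivative, and substitutes these expressions into the transport inequality.

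We prove the same statement, Theorem~\ref{thm:main} below, directly from the definitions. Once the correction is moved to the other side of the inequality, the moment-generating function cancels. What remains is a sum over coordinates, and the arithmetic--geometric mean inequality bounds each term. The tilt and its product structure are taken from~\cite{evg}; the gain is that the intermediate results become unnecessary. Replacing a square-root bound by a linear one is a standard device in the dual approach to transport inequalities and their tensorisation~\cite{bobkov-gotze},~\cite[Section 3]{gozlan-leonard}.

We also treat the companion results of~\cite{evg}. The most delicate is the strict improvement for Bernoulli sums. Its original proof differentiates a maximum with respect to $\alpha$, using Danskin's theorem~\cite{danskin}, a uniqueness result from~\cite{ow}, and joint regularity of a quotient across a removable singularity. We instead split the binary R\'enyi divergence into two KL divergences. The splitting is known: van Erven and Harremo\"es use it to prove Gilardoni's inequality~\cite{gilardoni} and trace the underlying identity to Csisz\'ar~\cite[Theorems 30 and 31]{vanerven}. By keeping track of the point at which the split occurs, we obtain both the strict improvement and the refinement of Gilardoni's inequality found in~\cite{evg}. None of the cited results is assumed in our proofs.

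\section{Preliminaries}\noindent
\subsection{Notation and divergences}\noindent
We use natural logarithms and denote integration against a probability measure $\eta$ by $\E_\eta$. Throughout,
\begin{equation}
    0<\alpha<1,\qquad \beta=\frac{1-\alpha}{\alpha}.
\end{equation}
If $\nu\ll\mu$ are probability measures and $\ell=\dd\nu/\dd\mu$, then
\begin{equation}
    D(\nu\Vert\mu)=\E_\nu[\log\ell],\qquad
    D_\alpha(\nu\Vert\mu)=\frac{\log\E_\mu[\ell^\alpha]}{\alpha-1}.
    \label{eq:divergences}
\end{equation}
When both measures are products, $\E_\mu[\ell^\alpha]$ factors, so $D_\alpha$ is the sum of the divergences of the coordinates. For $\nu=\Ber(q)$ and $\mu=\Ber(p)$, we abbreviate the two divergences to $d(q\Vert p)$ and $d_\alpha(q\Vert p)$. Finally, let
\begin{equation}
    \psi(p)=\frac{1-2p}{\log((1-p)/p)},
\end{equation}
extended continuously to $[0,1]$, so that $\psi(1/2)=1/2$.

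\subsection{The binary KL divergence}\noindent
This subsection serves the companion results only and plays no part in the proof of Theorem~\ref{thm:main}.

Let $p,r\in(0,1)$. The function $h(x)=d(x\Vert p)$ satisfies $h(p)=h'(p)=0$ and $h''(x)=1/(x(1-x))$. With $x_s=p+s(r-p)$, Taylor's formula reads
\begin{equation}
    d(r\Vert p)=\frac{(r-p)^2}{2V(r,p)},\quad
    \frac1{V(r,p)}:=\int_0^1\frac{2(1-s)\,\dd s}{x_s(1-x_s)}.
    \label{eq:V}
\end{equation}
Thus $V(r,p)$ is a weighted harmonic mean of the Bernoulli variances between $p$ and $r$. In particular,
\begin{equation}
    V(r,p)\leq\max_{0\leq s\leq1}x_s(1-x_s)\leq\frac14.
    \label{eq:V-max}
\end{equation}
The integral remainder is a familiar route to Pinsker's inequality~\cite[Theorem 1.4]{gozlan-leonard}. It also identifies the sharp constant of~\cite{hoeffding,ow}, for which another elementary proof appears in~\cite{gms}.

\begin{proposition}\label{prop:kl}
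    For $0<p<1$, the function $V(\cdot,p)$ is strictly increasing on $(0,1-p]$, and its maximum on $(0,1)$ is $V(1-p,p)=\psi(p)/2$.
\end{proposition}
\begin{proof}
    Since $1/x+1/(1-x)$ is strictly convex, so is $1/V(\cdot,p)$, by \eqref{eq:V}. It suffices to check that $1-p$ is a critical point and to evaluate $V$ there. For $p=1/2$, use symmetry and $V(1/2,1/2)=1/4$. Otherwise, let $L=\log((1-p)/p)$. At $r=1-p$ we have $h(r)=(r-p)L$ and $h'(r)=2L$. Hence $2h(r)/(r-p)^2$ has derivative zero and value $2/\psi(p)$ at this point.
\end{proof}

\section{The Obstruction for Arbitrary Measures}\noindent
For laws $\mu$ and $\nu$ on an $n$-fold product space, Marton's cost is
\begin{equation}
    \mathcal M^2(\nu,\mu)=\inf_\pi\sum_{i=1}^n\pi(X_i\neq Y_i)^2,
\end{equation}
where $\pi$ ranges over couplings of $X^n\sim\mu$ and $Y^n\sim\nu$. The next result explains why~\cite{evg} turns to sums. We use the mixture constructed there, but need only one-sided estimates for it. This avoids the optimal coupling and the limit of the divergence.

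\begin{theorem}[{\cite[Theorem 1]{evg}}]\label{thm:obstruction}
    For each $0<\alpha<1$, the ratio $\mathcal M^2(\nu,\mu)/D_\alpha(\nu\Vert\mu)$ is unbounded over dimensions $n$, product measures $\mu$, and measures $\nu\ll\mu$ with $\nu\neq\mu$.
\end{theorem}
\begin{proof}
    Let $\mu$ be uniform on $\{0,1\}^n$ and let $\nu=(\mu+\delta_{1^n})/2$. Every coupling has $\pi(X_i\neq Y_i)\geq3/4-1/2$, so $\mathcal M^2(\nu,\mu)\geq n/16$. On the other hand, $\dd\nu/\dd\mu\geq1/2$, so \eqref{eq:divergences} gives $D_\alpha(\nu\Vert\mu)\leq(\log2)/\beta$ for all $n$.
\end{proof}

\section{Additive Functions}\noindent
From now on, $\mu=\bigotimes_{i=1}^n\mu_i$ and $f(x^n)=\sum_{i=1}^nf_i(x_i)$, with each $f_i$ bounded and measurable. The constants of~\cite{evg} are
\begin{equation}
    \kappa_{\alpha,i}
    =\sup_{\substack{\rho\ll\mu_i\\\rho\neq\mu_i}}
    \frac{\bigl(\E_\rho[f_i]-\E_{\mu_i}[f_i]\bigr)^2}{2D_\alpha(\rho\Vert\mu_i)},
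    \quad C_\alpha=\sum_{i=1}^n\kappa_{\alpha,i},
    \label{eq:kappa}
\end{equation}
where an empty supremum is zero. We first estimate these constants and then prove the concentration theorem. The two subsections can be read independently.

\subsection{Gilardoni's inequality and its refinement}\noindent
The following binary inequality is the argument of~\cite[Theorem 31]{vanerven}, with the identity \eqref{eq:V} in place of Pinsker's inequality.

\begin{proposition}\label{prop:split}
    For all $p,q\in(0,1)$, there is a point $r$ between $p$ and $q$ such that
    \begin{equation}
        (q-p)^2\leq2\bigl[V(r,p)+\beta V(r,q)\bigr]d_\alpha(q\Vert p).
        \label{eq:split}
    \end{equation}
\end{proposition}
\begin{proof}
    Define $r$ and the normalising constant $Z$ by
    \[
        r=\frac{q^\alpha p^{1-\alpha}}{Z},\qquad
        1-r=\frac{(1-q)^\alpha(1-p)^{1-\alpha}}{Z}.
    \]
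    The odds of $r$ are a weighted geometric mean of those of $p$ and $q$, so $r$ lies between them. Taking logarithms in the two equations and averaging with weights $r$ and $1-r$ gives
    \[
        (1-\alpha)d(r\Vert p)+\alpha d(r\Vert q)=-\log Z=(1-\alpha)d_\alpha(q\Vert p).
    \]
    By \eqref{eq:V}, this says that
    \[
        2d_\alpha(q\Vert p)=\frac{(r-p)^2}{V(r,p)}+\frac{(q-r)^2}{\beta V(r,q)}.
    \]
    Now apply $x^2/a+y^2/b\geq(x+y)^2/(a+b)$, valid for $a,b>0$.
\end{proof}

Bounding each $V$ by its maximum recovers the refinement of Gilardoni's inequality.

\begin{corollary}[{\cite[Proposition 2]{evg}}]\label{cor:gilardoni}
    Let $\rho\ll\eta$ be any probability measures and let $g$ be measurable with values in $[0,1]$. With $p=\E_\eta[g]$ and $q=\E_\rho[g]$,
    \begin{equation}
        (q-p)^2\leq\bigl[\psi(p)+\beta\psi(q)\bigr]D_\alpha(\rho\Vert\eta).
        \label{eq:gilardoni}
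    \end{equation}
\end{corollary}
\begin{proof}
    If $p\in\{0,1\}$, then $q=p$, so assume $0<p<1$. Propositions~\ref{prop:kl} and~\ref{prop:split} give \eqref{eq:gilardoni} with $d_\alpha(q\Vert p)$ on the right, the cases $q\in\{0,1\}$ following by continuity. For $\ell=\dd\rho/\dd\eta$, H\"older's inequality gives $\E_\eta[\ell^\alpha g]\leq q^\alpha p^{1-\alpha}$. Adding the same estimate for $1-g$ shows that $d_\alpha(q\Vert p)\leq D_\alpha(\rho\Vert\eta)$.
\end{proof}

When $g$ is the indicator of $\{\ell\geq1\}$, the difference $q-p$ is the total variation distance, and we obtain~\cite[Corollary 1]{evg}. When $f_i=a_i+c_ig_i$ with $0\leq g_i\leq1$, the bound $\psi\leq1/2$ gives
\begin{equation}
    \kappa_{\alpha,i}\leq\frac{c_i^2}{2}
    \Bigl[\psi\bigl(\E_{\mu_i}[g_i]\bigr)+\frac\beta2\Bigr].
\end{equation}

\subsection{Concentration by cancellation}\noindent
Suppose that $\E_\mu[f]=0$. Centring each $f_i$ changes neither $f$ nor \eqref{eq:kappa}, so we take $\E_{\mu_i}[f_i]=0$ for all $i$. The logarithmic moment-generating function, the exponential tilt and the correction are defined by
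\begin{gather}
    K(\lambda)=\log\E_\mu\bigl[e^{\lambda f}\bigr],\qquad
    \frac{\dd\nu_\lambda}{\dd\mu}=e^{\lambda f-K(\lambda)},
    \label{eq:tilt}\\
    E_\alpha(\lambda)=D(\nu_\lambda\Vert\mu)-D_\alpha(\nu_\lambda\Vert\mu).
    \label{eq:correction}
\end{gather}

\begin{theorem}[{\cite[Theorem 2]{evg}}]\label{thm:main}
    Let $0<\alpha<1$, let $\mu$ be a product measure, and let $f=\sum_if_i$ have bounded summands and mean zero. For all $\lambda>0$ and $t>0$,
    \begin{align}
        K(\lambda)&\leq\frac{C_\alpha\lambda^2}{2}-E_\alpha(\lambda),
        \label{eq:mgf}\\
        \mu(f\geq t)&\leq\inf_{s>0}
        e^{-st+C_\alpha s^2/2-E_\alpha(s)}.
        \label{eq:tail}
    \end{align}
\end{theorem}
\begin{proof}
    The density in \eqref{eq:tilt} factors, so $\nu_\lambda=\bigotimes_i\rho_i$ with $\rho_i\ll\mu_i$. Put $\Delta_i=D_\alpha(\rho_i\Vert\mu_i)$. By definition, $D(\nu_\lambda\Vert\mu)=\lambda\E_{\nu_\lambda}[f]-K(\lambda)$. Therefore
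    \begin{align}
        K(\lambda)+E_\alpha(\lambda)
        &=\sum_{i=1}^n\bigl(\lambda\E_{\rho_i}[f_i]-\Delta_i\bigr)\notag\\
        &\leq\sum_{i=1}^n\Bigl(\lambda\sqrt{2\kappa_{\alpha,i}\Delta_i}-\Delta_i\Bigr)
        \leq\frac{C_\alpha\lambda^2}{2},
        \label{eq:proof}
    \end{align}
    by \eqref{eq:kappa} and by $2\sqrt{xy}\leq x+y$ with $x=\kappa_{\alpha,i}\lambda^2/2$ and $y=\Delta_i$. This is \eqref{eq:mgf}. Markov's inequality $\mu(f\geq t)\leq e^{-st+K(s)}$ then gives \eqref{eq:tail}.
\end{proof}

\begin{remark}
    The proof uses neither the product transport inequality~\cite[Proposition 1]{evg} nor the Cauchy--Schwarz step behind it. It does not differentiate $K$ or evaluate the R\'enyi divergence of the tilt, and $C_\alpha=0$ needs no separate treatment. Only nonnegativity and additivity of $D_\alpha$ enter, so \eqref{eq:proof} also holds for orders $\alpha\geq1$, with $D_1=D$. At order one it is the KL bound $K(\lambda)\leq C_1\lambda^2/2$.
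\end{remark}

\section{Bernoulli Sums}\noindent
Take $\mu_i=\Ber(p)$ and $f_i(x)=x-p$. Then $K=nk$, where $k(\lambda)=\log(1-p+pe^\lambda)-p\lambda$, and
\begin{equation}
    k''(\lambda)=q_\lambda(1-q_\lambda),\qquad
    q_\lambda=\frac{pe^\lambda}{1-p+pe^\lambda}.
\end{equation}
All coordinates share the constant
\begin{equation}
    \kappa_\alpha=\sup_{q\in(0,1)\setminus\{p\}}\frac{(q-p)^2}{2d_\alpha(q\Vert p)},
    \label{eq:binary-kappa}
\end{equation}
where continuity lets us omit $q=0$ and $q=1$. By Proposition~\ref{prop:kl}, its KL counterpart is $\kappa_1=\psi(p)/2$. The KL bound and Theorem~\ref{thm:main} estimate $\mu(f\geq nu)$ by $e^{-nI_D(u)}$ and $e^{-nI_{\rm R}(u)}$, respectively, where $I_D(u)=u^2/(2\kappa_1)$ and
\begin{equation}
    I_{\rm R}(u)=\sup_{\substack{0<\alpha<1\\\lambda>0}}
    \left\{\lambda u-\frac{\kappa_\alpha\lambda^2}{2}+\frac{E_\alpha(\lambda)}{n}\right\}.
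    \label{eq:rate}
\end{equation}

Comparing the rates does require the size of the correction, which we compute as in~\cite{evg}. From \eqref{eq:tilt}, $D(\nu_\lambda\Vert\mu)=\lambda K'(\lambda)-K(\lambda)$ and $(1-\alpha)D_\alpha(\nu_\lambda\Vert\mu)=\alpha K(\lambda)-K(\alpha\lambda)$. The correction is therefore a Taylor remainder: for some $\xi\in(\alpha\lambda,\lambda)$,
\begin{align}
    \frac{E_\alpha(\lambda)}{n}
    &=\frac{k(\alpha\lambda)-k(\lambda)+(1-\alpha)\lambda k'(\lambda)}{1-\alpha}\notag\\
    &=\frac{(1-\alpha)\lambda^2}{2}k''(\xi).
    \label{eq:gain}
\end{align}
It remains to show that this gain can outweigh the increase from $\kappa_1$ to $\kappa_\alpha$.

\begin{proposition}[{\cite[Proposition 3]{evg}}]\label{prop:strict}
    We have $I_{\rm R}(u)>I_D(u)$ for all $0<p<1/2$ and $0<u<1-2p$.
\end{proposition}
\begin{proof}
    Set $\lambda=u/\kappa_1$. The hypothesis says that $0<\lambda<2\log((1-p)/p)$, that is, $p<q_\lambda<1-p$. Hence $k''(\lambda)>p(1-p)$, and we can fix $w\in(1/2,1-p)$ with $w(1-w)<k''(\lambda)$. By Proposition~\ref{prop:kl}, $V(w,p)<\kappa_1$. We claim that
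    \begin{equation}
        \kappa_\alpha\leq\kappa_1+\beta w(1-w)
        \quad\text{if }\beta\leq4\bigl(\kappa_1-V(w,p)\bigr).
        \label{eq:cost}
    \end{equation}
    By Proposition~\ref{prop:split}, each quotient in \eqref{eq:binary-kappa} is at most $V(r,p)+\beta V(r,q)$ for some $r$ between $p$ and $q$. We bound this sum using Proposition~\ref{prop:kl} and \eqref{eq:V-max}.
    \begin{itemize}
        \item If $r<w$, it is at most $V(w,p)+\beta/4\leq\kappa_1$.
        \item If $r\geq w$, then $q\geq r\geq w>1/2$. Thus $V(r,q)\leq w(1-w)$, while $V(r,p)\leq\kappa_1$.
    \end{itemize}
    This proves \eqref{eq:cost}. For $\alpha$ close to $1$, inserting \eqref{eq:gain} and \eqref{eq:cost} into \eqref{eq:rate} and using $1-\alpha=\alpha\beta$ gives
    \begin{equation}
        I_{\rm R}(u)\geq I_D(u)+\frac{\beta\lambda^2}{2}
        \bigl[\alpha k''(\xi)-w(1-w)\bigr].
    \end{equation}
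    As $\alpha\uparrow1$, the bracket tends to $k''(\lambda)-w(1-w)>0$, so it is positive for some admissible $\alpha<1$.
\end{proof}

\begin{remark}
    The argument gives an explicit condition on the order, which the first-order expansion in~\cite{evg} does not. With $\lambda$ and $w$ as in the proof, every $\alpha$ satisfying the condition in \eqref{eq:cost} and
    \[
        \alpha\min\{k''(\alpha\lambda),k''(\lambda)\}>w(1-w)
    \]
    yields a strict improvement. Indeed, $q_\xi$ lies between $q_{\alpha\lambda}$ and $q_\lambda$, so $k''(\xi)$ is at least this minimum by concavity of $x(1-x)$.
\end{remark}

\end{document}
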